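# A Short Proof for Hyperellipsoidal Prediction Regions with Consistent Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olive (2015) constructed a hyperellipsoidal prediction region for regression models with iid additive error vectors. He stated that it has the nominal large sample coverage, and minimum volume for suitable elliptically contoured errors. Here both conclusions are obtained from one elementary inclusion, which places the region between two population hyperellipsoids.

Read literally, the original statement is false. Besides its hypotheses, the proof assumes that most fitted values are consistent, that the Mahalanobis distance of the error has no atom at a $1-\delta$ quantile, and, for the volume, that this quantile is unique. The first condition is automatic for a correct linear model fitted by least squares with $p/n\to0$, and in general it can be replaced by a necessary and sufficient condition. The other two cannot be weakened if all consistent fits are allowed.

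KEY WORDS: highest density region, Mahalanobis distance, multivariate regression, order statistic, prediction region.

## 1. Introduction

This paper gives a short proof of the main theorem of Olive (2015, Theorem 2), with the conditions it needs made explicit. The model for the $m\times1$ responses is

$$\boldsymbol y_i=\boldsymbol\mu_i+\boldsymbol\epsilon_i,\qquad \boldsymbol\mu_i=E(\boldsymbol y_i|\boldsymbol x_i),\qquad i=1,\dots,n,f, \tag{1}$$

where $f$ labels a future case. The errors are iid with mean zero and positive definite covariance matrix $\boldsymbol\Sigma$, and $\boldsymbol\epsilon_f$ is independent of $\boldsymbol x_f$ and the training data. A *fit* supplies fitted values $\hat{\boldsymbol y}_i$, residuals $\hat{\boldsymbol\epsilon}_i=\boldsymbol y_i-\hat{\boldsymbol y}_i$, a prediction $\hat{\boldsymbol y}_f$, and a symmetric positive definite matrix $\hat{\boldsymbol\Sigma}$. Write the population and sample Mahalanobis distances as norms:

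$$\|\boldsymbol v\|=(\boldsymbol v^T\boldsymbol\Sigma^{-1}\boldsymbol v)^{1/2},\qquad \|\boldsymbol v\|_n=(\boldsymbol v^T\hat{\boldsymbol\Sigma}^{-1}\boldsymbol v)^{1/2}. \tag{2}$$

Fix $0<\delta<1$ and integers $1\le U_n\le n$ with $U_n/n\to1-\delta$. Olive's choice has $U_n=n(1-\delta)+O(1)$. His pseudodata $\hat{\boldsymbol y}_f+\hat{\boldsymbol\epsilon}_i$ are at distances $D_i=\|\hat{\boldsymbol\epsilon}_i\|_n$ from $\hat{\boldsymbol y}_f$. With $D_{(U_n)}$ the $U_n$th smallest of these distances, his region is

$$\mathcal A_n=\{\boldsymbol z:\|\boldsymbol z-\hat{\boldsymbol y}_f\|_n\le D_{(U_n)}\}. \tag{3}$$

The *coverage* $C_n$ is the probability that $\boldsymbol y_f\in\mathcal A_n$, given $\boldsymbol x_f$ and the training data. Call $\mathcal A_n$ a *large sample $100(1-\delta)\%$ prediction region* if $C_n\xrightarrow{P}1-\delta$. The unconditional coverage $E(C_n)$ then has the same limit. Call $\mathcal A_n$ *asymptotically optimal* if, in addition, its volume tends in probability to that of the highest density region with probability $1-\delta$.

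For both properties, the only hypothesis that Olive places on the fit is

$$\hat{\boldsymbol y}_f-\boldsymbol\mu_f\xrightarrow{P}\boldsymbol 0\qquad\text{and}\qquad\hat{\boldsymbol\Sigma}\xrightarrow{P}\boldsymbol\Sigma. \tag{4}$$

Three examples show that any proof needs more. Each satisfies (4), with $m=1$, $\hat{\boldsymbol\Sigma}=\boldsymbol\Sigma$, $\delta=0.1$, and $U_n=0.9n+O(1)$.

**Example 1.** Condition (4) does not control the residuals. Let the $Y_i=\epsilon_i$ be standard normal, and let $x_1,\dots,x_n,x_f$ be distinct. Take $\hat Y_f=\overline Y$ and $\hat Y_i=Y_i-(-1)^i$. The residuals even have the correct mean square, but the interval is $\overline Y\pm1$, whose coverage tends to about 0.68.

**Example 2.** An atom can destroy the coverage, even for least squares. Let $Y_i=\beta x_i+\epsilon_i$, where $x_1=\dots=x_n=1$, $x_f=2$, and the errors are $\pm1$ with equal probability. The interval has center $\mu_f+2\overline\epsilon$ and half length at most $1+|\overline\epsilon|$. One of the two possible values of $Y_f$ is at distance $1+2|\overline\epsilon|$ from the center. Hence $C_n\le1/2$ for every odd $n$.

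**Example 3.** A gap in the support can destroy optimality, even for the exact fit $\hat Y_i=\mu_i$, $\hat Y_f=\mu_f$. Let the error pdf be 0.45 for $|z|\le1$ and 0.05 for $2\le|z|\le3$. This pdf is elliptically contoured, with highest density region $[-1,1]$. With probability tending to 1/2, fewer than $U_n$ errors fall in $[-1,1]$, and then the interval has length at least 4.

To state conditions that exclude these examples, let $F(t)=P(\|\boldsymbol\epsilon_f\|\le t)$. The $1-\delta$ quantiles of $F$ form the interval $[a,b]$, where

$$a=\inf\{t:F(t)\ge1-\delta\},\qquad b=\inf\{t:F(t)>1-\delta\}. \tag{5}$$

Example 2 is excluded if $F$ is continuous at $a$ and $b$, which is true whenever the errors have a pdf. In that case $F(a)=F(b)=1-\delta$.

Example 3 is excluded if $a=b$. This is true for every pdf of the form $g(\|\boldsymbol z\|)$ with $g$ nonincreasing, because such an $F$ is strictly increasing on $[0,\infty)$ until it reaches 1. These pdfs include the class for which Olive (2015, Section 1) describes the highest density region.

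Example 1 is excluded if most fitted values are consistent:

$$\pi_n(\eta)=\frac1n\#\{i\le n:\|\hat{\boldsymbol y}_i-\boldsymbol\mu_i\|>\eta\}\xrightarrow{P}0\quad\text{for every }\eta>0. \tag{6}$$

Since $E\pi_n(\eta)\le\max_{i\le n}P(\|\hat{\boldsymbol y}_i-\boldsymbol\mu_i\|>\eta)$, condition (6) already follows from (4) if (4) is understood to apply also along every sequence of training cases.

Olive's argument expands the squared sample distance of a single point into four terms, and then asserts that the sample percentiles converge. Example 1 shows that this step does not follow. A later version is in Olive (2018), which to my recollection adds a continuity condition. The comments here concern the 2015 text.

Complete arguments for related regions are found in work on conformal prediction. Chernozhukov, Wüthrich, and Zhu (2018, Theorem 2) bound the empirical distribution function of estimated scores uniformly, assuming mean square consistency and a bounded pdf. Xu, Jiang, and Xie (2024) bound the coverage error of hyperellipsoids under mean square, Lipschitz, and tail conditions. Henderson, Mazoyer, and Gamboa (2024) find limiting volumes of split conformal hyperellipsoids.

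Several ideas used below are borrowed. Lei, Robins, and Wasserman (2013) study a prediction set by placing it between two level sets. Setting aside the few badly fitted cases is a step in the proof of Chernozhukov, Wüthrich, and Zhu (2018). Locating a sample quantile by counting at two fixed points is classical; see Serfling (1980, Section 2.3). No result from these works is assumed.

Section 2 contains the whole proof. Section 3 shows that the added conditions are sharp or can be replaced by sharp ones.

## 2. Coverage and Volume for Multivariate Regression

Let $B(t)=\{\boldsymbol z:\|\boldsymbol z-\boldsymbol\mu_f\|\le t\}$, which is empty for $t<0$. This set has coverage $F(t)$, and its volume is a positive constant times $t^m$ for $t\ge0$. Let $R_n$ be the $U_n$th smallest of $\|\hat{\boldsymbol\epsilon}_1\|,\dots,\|\hat{\boldsymbol\epsilon}_n\|$. The first theorem holds for every data set.

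**Theorem 1.** Let $\alpha$ and $\beta$ be the minimum and maximum of $\|\boldsymbol v\|_n/\|\boldsymbol v\|$ over $\boldsymbol v\ne\boldsymbol 0$. Put $\kappa_n=\beta/\alpha$ and $d_n=\|\hat{\boldsymbol y}_f-\boldsymbol\mu_f\|$. Then

$$B(R_n/\kappa_n-d_n)\subseteq\mathcal A_n\subseteq B(\kappa_nR_n+d_n). \tag{7}$$

**Proof.** Order statistics preserve termwise inequalities, so $\alpha R_n\le D_{(U_n)}\le\beta R_n$. Hence

$$\|\boldsymbol v\|\le R_n/\kappa_n\ \Longrightarrow\ \|\boldsymbol v\|_n\le D_{(U_n)}\ \Longrightarrow\ \|\boldsymbol v\|\le\kappa_nR_n.$$

Take $\boldsymbol v=\boldsymbol z-\hat{\boldsymbol y}_f$, so that $\|\boldsymbol v\|$ is within $d_n$ of $\|\boldsymbol z-\boldsymbol\mu_f\|$. □

The numbers $\alpha^2$ and $\beta^2$ are the extreme eigenvalues of $\boldsymbol\Sigma^{1/2}\hat{\boldsymbol\Sigma}^{-1}\boldsymbol\Sigma^{1/2}$. Thus (4) gives $(\kappa_n,d_n)\xrightarrow{P}(1,0)$.

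**Theorem 2.** Consider region (3) for model (1).

a) Form the region at each training case by taking $\hat{\boldsymbol y}_f=\hat{\boldsymbol y}_i$. If $D_{(U_n)}$ is not tied, then exactly $U_n$ of the $\boldsymbol y_i$ lie in their own regions, a proportion that tends to $1-\delta$.

b) If (4) and (6) hold and $F$ is continuous at $a$ and $b$, then $\mathcal A_n$ is a large sample $100(1-\delta)\%$ prediction region.

c) Suppose that (4) and (6) hold, that the errors have an elliptically contoured pdf with highest density region $\{\boldsymbol z:\|\boldsymbol z\|\le D_{1-\delta}\}$, and that $a=b$. Then $\mathcal A_n$ is asymptotically optimal.

**Proof.** a) The $i$th region contains $\boldsymbol y_i$ if and only if $D_i\le D_{(U_n)}$.

b) Let $F_n$ and $\hat F_n$ be the empirical distribution functions of the $\|\boldsymbol\epsilon_i\|$ and of the $\|\hat{\boldsymbol\epsilon}_i\|$. Fix $\eta>0$. Since $\boldsymbol\epsilon_i-\hat{\boldsymbol\epsilon}_i=\hat{\boldsymbol y}_i-\boldsymbol\mu_i$, the triangle inequality, the law of large numbers, and (6) give

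$$\begin{aligned}\hat F_n(a-2\eta)&\le F_n(a-\eta)+\pi_n(\eta)\xrightarrow{P}F(a-\eta)<1-\delta,\\ \hat F_n(b+2\eta)&\ge F_n(b+\eta)-\pi_n(\eta)\xrightarrow{P}F(b+\eta)>1-\delta.\end{aligned}$$

As $U_n/n\to1-\delta$, it follows that $P(a-2\eta<R_n\le b+2\eta)\to1$. Since $\eta$ is arbitrary,

$$\operatorname{dist}(R_n,[a,b])\xrightarrow{P}0. \tag{8}$$

In particular $R_n$ is bounded in probability, so both radii in (7) are $R_n+o_P(1)$. Hence for every $\eta>0$, with probability tending to 1,

$$B(a-\eta)\subseteq\mathcal A_n\subseteq B(b+\eta). \tag{9}$$

On this event $F(a-\eta)\le C_n\le F(b+\eta)$, and both bounds tend to $1-\delta$ as $\eta\downarrow0$.

c) Here $F$ is continuous, so b) applies. Since $F(D_{1-\delta})=1-\delta$, we have $a=b=D_{1-\delta}$, and the highest density region for $\boldsymbol y_f$ is $B(a)$. Take volumes in (9) and let $\eta\downarrow0$. □

Olive's main application is the multivariate linear model, where (6) does not have to be assumed. The calculation is standard; compare Freedman (1981).

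**Theorem 3.** Suppose $\boldsymbol\mu_i=\boldsymbol B^T\boldsymbol x_i$, the $n\times p$ design matrix is fixed or independent of the errors, and $p/n\to0$. Then least squares satisfies (6).

**Proof.** Condition on the design. The hat matrix $(h_{ij})$ is an orthogonal projection of rank at most $p$, and $\hat{\boldsymbol y}_i-\boldsymbol\mu_i=\sum_jh_{ij}\boldsymbol\epsilon_j$. Since $E\|\boldsymbol\epsilon_j\|^2=m$,

$$E\sum_i\|\hat{\boldsymbol y}_i-\boldsymbol\mu_i\|^2=m\sum_{i,j}h_{ij}^2\le mp.$$

Markov's inequality gives $E\pi_n(\eta)\le mp/(n\eta^2)\to0$. □

For this model, Olive's hypothesis (4) therefore gives the coverage for every error pdf in (1). It gives optimality whenever that pdf is $g(\|\boldsymbol z\|)$ with $g$ nonincreasing.

## 3. Three Converses

Condition (6) was used only to obtain (8). Parts a) and b) below identify exactly what (4) leaves out, so the argument from (7) reaches every fit for which the conclusions are true under the stated error conditions. Part c) shows that Theorem 2 cannot be extended by relaxing either condition on the quantiles.

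**Theorem 4.** Consider region (3) for model (1).

a) Suppose that (4) holds and that $F$ is continuous at $a$ and $b$. Then $C_n\xrightarrow{P}1-\delta$ if and only if (8) holds.

b) Suppose that (4) holds and that the errors have a pdf with highest density region $\{\boldsymbol z:\|\boldsymbol z\|\le D_{1-\delta}\}$. Whether or not $a=b$, the region is asymptotically optimal if and only if $R_n\xrightarrow{P}D_{1-\delta}$.

c) For every error distribution with $F$ discontinuous at $a$ or $b$, there is a fit satisfying (4) and (6) for which $C_n$ does not tend in probability to $1-\delta$. For every error distribution as in b) with $a<b$, there is such a fit that is not asymptotically optimal.

**Proof.** a) Sufficiency was shown in the proof of Theorem 2. For necessity, fix $\eta>0$. When $(\kappa_n,d_n)$ is close enough to $(1,0)$, inclusion (7) gives

$$R_n>b+2\eta\ \Longrightarrow\ \mathcal A_n\supseteq B(b+\eta),\qquad R_n<a-2\eta\ \Longrightarrow\ \mathcal A_n\subseteq B(a-\eta).$$

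In the first case $C_n\ge F(b+\eta)>1-\delta$, and in the second $C_n\le F(a-\eta)<1-\delta$. If $C_n\xrightarrow{P}1-\delta$, both cases must have probability tending to 0.

b) If $R_n\xrightarrow{P}D_{1-\delta}$, then (9) holds with $D_{1-\delta}$ in place of $a$ and $b$, which gives the coverage and the volume. Conversely, make the same replacement in the two implications above, with $0<\eta<D_{1-\delta}$. In either case the volume of $\mathcal A_n$ is bounded away from that of $B(D_{1-\delta})$. Optimality forces both probabilities to 0.

c) Take $\hat{\boldsymbol y}_f=\boldsymbol\mu_f$ and $\hat{\boldsymbol\Sigma}=\boldsymbol\Sigma$. Choose integers $k_n=o(n)$ such that $\sqrt n+|U_n-n(1-\delta)|=o(k_n)$. Fix $t\in\{a,b\}$, so that $F(t-)\le1-\delta\le F(t)$. Choose the fitted values so that the first $k_n$ residuals have norm $t$ and the others equal the errors. Then (4) and (6) hold. By Chebyshev's inequality,

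$$\begin{aligned}n\hat F_n(t)&\ge n(1-\delta)+\delta k_n+O_P(\sqrt n),\\ n\hat F_n(t-)&\le n(1-\delta)-(1-\delta)k_n+O_P(\sqrt n).\end{aligned}$$

Thus $R_n=t$ and $\mathcal A_n=B(t)$ with probability tending to 1. If $a<b$, the two choices of $t$ give different limiting volumes, which proves the second claim.

For the first claim, $t=b$ gives limiting coverage $F(b)$. A small change to the fit with $t=a$ gives limiting coverage $F(a-)$. If $a>0$, multiply the residuals by $1-1/n$. If $a=0$, move $\hat{\boldsymbol y}_f$ by a nonrandom vector of norm $1/n$; the region is then a single point, with coverage at most $P(\|\boldsymbol\epsilon_f\|=1/n)\to0$. Neither change affects (4) or (6). A jump at $a$ or $b$ makes $F(a-)<F(b)$, so the two limits cannot both equal $1-\delta$. □

## 4. Discussion

The proof is short because the two Mahalanobis distances are compared by their ratio. One number, $\kappa_n$, then controls all $n$ residuals and passes directly through the order statistic. There is no expansion of a quadratic form, no uniform bound on an empirical distribution function, and no determinant calculation. Coverage and volume are two measures of the same inclusion (9), and the only limit theorem needed is the law of large numbers for a proportion.

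The inclusion also gives a little more. Under (4) and (6), with no continuity assumption, it yields $F(a-)-o_P(1)\le C_n\le F(b)+o_P(1)$. Under Theorem 2 c), it shows that the symmetric difference between $\mathcal A_n$ and the highest density region has volume tending to 0 in probability. Rates of convergence and dependent errors, which Chernozhukov, Wüthrich, and Zhu (2018) and Xu, Jiang, and Xie (2024) treat under their own assumptions, are not considered here.
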